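\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\def\E{\mathbf{E}}
\def\X{\mathbf{X}}
\def\Z{\mathbf{Z}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\W{\mathcal{W}}
\def\Law{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Confidence Sets in Image Filtering:\\ Almost Sure Divergence of the Growth Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite-alphabet stationary ergodic time series observed in noise, Ryabko and Ryabko showed that the smallest set containing the signal with conditional probability $\gamma$ grows almost surely at the exponential rate $h(X|Z)$. They proposed extending this to images. We show that the almost sure statement is false for rectangular images, and also for time series observed on two-sided intervals. Given any memoryless channel of positive capacity, every stationary ergodic signal can be changed at an arbitrarily small fraction of sites so that the limit points of the rate fill the interval $[0,\bar h]$. Here $\bar h$ is the largest conditional entropy compatible with the law of the data, and no other limit points are possible. We also find all families of boxes with a corner at the origin along which the theorem holds for every jointly stationary ergodic pair: apart from boxes with a short side, they are the finite unions of chains. Convergence in probability is not affected.
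\end{abstract}

\section{Introduction}

A discrete signal $X$ can seldom be recovered exactly from a noisy version $Z$. Ryabko and Ryabko \cite{RR} therefore suggested reporting a confidence set, formed by the most probable signals given $Z_1,\dots,Z_t$, with total conditional probability $\gamma$. For a stationary ergodic pair with known distribution they proved that, almost surely, this set has size $2^{t(h(X|Z)+o(1))}$. They also proved that no sets with the same conditional coverage are exponentially smaller, even along a subsequence. Among the extensions they proposed, they stressed multi-dimensional signals such as photographs and video.

Along growing squares this extension is routine. However, the width and the height of a picture may grow separately, and then the observation windows are not nested. The same happens to a time series observed on $[-m,n]$.

A small example shows what can go wrong. Suppose that a rare regime $A$ has probability $0.01$, and that each of $10^4$ windows displays its own flag and hides all the others. In regime $A$ every flag is raised. Otherwise exactly one flag, chosen uniformly, is raised. An observer who sees a raised flag, and learns nothing else about the regime, computes
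$$
P(A\mid\text{flag raised})=\frac{0.01}{0.01+0.99\cdot10^{-4}}>0.99 .
$$
Thus there is \emph{always} a window on which the posterior is concentrated on $A$. If the conditional entropy is different in that regime, the confidence set on this window has the wrong exponent. For nested windows, Doob's inequality limits the probability of such an event to about $0.01$.

In this paper we show that this effect occurs for stationary ergodic signals with a fixed alphabet, and we determine its exact extent. For a memoryless channel, all limit points of the growth rate lie in $[0,\bar h]$, where $\bar h\ge h(X|Z)$ is the largest conditional entropy of a stationary signal with the same output law (Theorem~\ref{th:up}). If the channel has positive capacity, an arbitrarily small change of any ergodic signal makes all these values limit points, along rectangles or along two-sided intervals (Theorem~\ref{th:main}). For instance, take an image of independent fair bits and erase each pixel independently with probability $1/2$. After changing one pixel in a million in the image, we can keep $h(X|Z)>0.49$ and yet almost surely find rectangles $R$, with both sides tending to infinity, whose $99\%$ confidence sets have size $2^{o(|R|)}$. Finally, we characterize the families of boxes with a corner at the origin along which the theorem of \cite{RR} holds for all ergodic pairs (Theorem~\ref{th:fam}).

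The mechanism of the example is that of the divergent martingales of Dieudonn\'e \cite{Die} and of Dubins and Pitman \cite{DP}. The closest earlier result is due to de la Rue \cite{dlR}: every aperiodic system of finite entropy has a generating process $Z$ and an event $B$ for which $P(B|Z_{-m},\dots,Z_n)$ fails to converge almost surely. Our examples imply such a divergence, but they have to do more. The posterior must move to signals of a prescribed wrong entropy, the channel is fixed in advance, and in Theorem~\ref{th:fam} so are the windows. Finite unions of chains also appear in Stokolos's dichotomy for differentiation bases \cite{Sto}. On the positive side, the Shannon--McMillan--Breiman theorem is known along nested boxes and tempered sequences \cite{OW,Lin}, and for two-sided intervals \cite{Tis}. For initial segments, second-order refinements under memoryless or Markov assumptions are given in \cite{GK}.

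\section{The confidence sets and their properties}

The signal and the data are random fields $X=(X_u)$ and $Z=(Z_u)$, $u\in\mathbb Z^d$, with finite alphabets $\X$ and $\Z$ and a known joint law. We call $(X,Z)$ an \emph{ergodic pair} if it is jointly stationary and ergodic under translations. We write $X_R$ for the restriction of $X$ to $R$, $\Law$ for a law, and $\|\cdot\|$ for total variation distance. Logarithms are binary. The conditional entropy rate is
$$
h(X|Z)=h(X,Z)-h(Z)=\inf_Q H(X_Q|Z_Q)/|Q| ,
$$
where $Q$ runs over cubes. It is an affine, upper semicontinuous function of the stationary joint law.

A \emph{box} $R$ is a product of $d$ integer intervals, and $s(R)$ is its shortest side. Let $\B$ be the family of boxes containing the origin, and let $\A\subset\B$ consist of the boxes $[0,t_1)\times\dots\times[0,t_d)$. A \emph{family of windows} is a set $\W\subset\B$ on which $s$ is unbounded. Limits along $\W$ are taken as $s(R)\to\infty$, and $\W_n=\{R\in\W:s(R)\ge n\}$. Chains and antichains refer to inclusion. The setting of \cite{RR} is $d=1$, $\W=\A$.

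Let $\gamma\in(0,1)$. The confidence set of \cite{RR} takes the patterns $x\in\X^R$ in decreasing order of $P(x|Z_R)$, the last one at random, until their total probability is $\gamma$. Its expected size is $\sigma_\gamma(P(\cdot|Z_R))$, where
$$
\sigma_\gamma(p)=\min\Big\{\sum_x w(x):\ 0\le w\le1,\ \sum_x w(x)p(x)\ge\gamma\Big\}.
$$
So no set with conditional coverage $\gamma$ is smaller. We shall use the bounds
\begin{equation}\label{eq:size}
\begin{aligned}
\sigma_\gamma(p)&\le|L|&&\text{if }p(L)\ge\gamma,\\
\sigma_\gamma(p)&\ge m&&\text{if the $m$ most probable points have mass less than }\gamma .
\end{aligned}
\end{equation}
The function $\sigma_\gamma(p)$ is increasing and convex in $\gamma$. It is continuous in $p$, since $\sigma_{\gamma-\eta}(p)\le\sigma_\gamma(p')\le\sigma_{\gamma+\eta}(p)$ when $\|p-p'\|\le\eta$. The growth rate is
$$
r_\gamma(R)=|R|^{-1}\log\sigma_\gamma(P(\cdot|Z_R)).
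$$
Its limit points along $\W$ form a nonempty closed set $\Lambda_\gamma(\W)\subset[0,\log|\X|]$.

We begin with the part of the results of \cite{RR} that does extend.

\begin{theorem}\label{th:chain}
Let $(X,Z)$ be an ergodic pair and $\W$ a family of windows. For every $\gamma\in(0,1)$ we have $r_\gamma(R)\to h(X|Z)$ in probability along $\W$. If some $\W_n$ is a finite union of chains, then almost surely the convergence holds for all $\gamma\in(0,1)$.
\end{theorem}

\begin{proof}
We use three classical facts, in which $Y$ is a finite-valued stationary ergodic field.
\begin{itemize}
\item[(F1)] Along cubes, $-|Q|^{-1}\log P(Y_Q)\to h(Y)$ in $L^1$ \cite{Kie}.
\item[(F2)] Ergodic averages of a bounded function of $Y$ converge almost surely to its mean along $\A$ \cite[\S6.1]{Kre}. Cutting boxes along the coordinate hyperplanes gives the same along $\B$.
\item[(F3)] If $\Gamma\subset\mathbb Z^d$ is finite, the boxes $R$ with $|R\cap\Gamma|\ge\theta|R|$ together cover at most $C_d\theta^{-2}|\Gamma|$ sites. This is the $\ell^2$ bound for the strong maximal function \cite{JMZ}.
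\end{itemize}
The next lemma is auxiliary, and we claim no priority for it. It shows that the failures found below are not failures of the Shannon--McMillan--Breiman theorem. Its proof combines the usual coding argument with a selection of boxes in the manner of \cite{CF}.

\begin{lemma}\label{l:smb}
Almost surely, $-|R|^{-1}\log P(Y_R)\to h(Y)$ along $\B$.
\end{lemma}

\begin{proof}
Write $h=h(Y)$ and let $\eta>0$. By (F1) there is $k$ such that the Shannon code lengths $\lambda(y)=\lceil-\log P(y)\rceil$ on cubes of side $k$ satisfy $\E|\lambda(Y_Q)-hk^d|\le\eta k^d$.

Encode $Y_R$ by naming the best of the $k^d$ grids of such cubes, coding the tiles inside $R$, and writing out the other letters. By (F2) this prefix code almost surely uses at most $(h+2\eta)|R|$ bits once $s(R)$ is large. The patterns that have so short a code word and have probability below $2^{-(h+3\eta)|R|}$ carry mass at most $2^{-\eta|R|}$. This is summable over $\B$, which has at most $v^{d+1}$ boxes of volume $v$. Hence the upper limit is at most $h$.

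For the lower limit let $0<b<h$, and call a box $R$ \emph{cheap} if $P(Y_R)\ge2^{-b|R|}$. Suppose that with probability $p>0$ the origin lies in cheap boxes with arbitrarily large $s(R)$. Fix $\theta\in(0,1)$ with $\kappa=h-b/(1-\theta)>0$. Take $m$ large. Then take $M$ such that each site lies, with probability at least $p/2$, in a cheap box with all sides in $[m,M]$.

Let $C$ be a much larger cube, tiled by cubes of side $k$. Go through the cheap boxes in $C$ with sides in $[m,M]$, and keep a box if less than a fraction $\theta$ of it is covered by boxes kept earlier. Let $\Gamma$ be the union of the kept boxes $R_i$. Then $\sum|R_i|\le|\Gamma|/(1-\theta)$. Every box examined has at least a fraction $\theta$ of its sites in $\Gamma$, so (F3) gives $\E|\Gamma|\ge\theta^2p|C|/(3C_d)$.

Now encode $Y_C$. There are $O(|C|/m^d)$ kept boxes, so for large $m$ their corners and sides can be described in $\eta|C|$ bits. Their contents take $\sum\lceil b|R_i|\rceil$ bits. Apply the Shannon code to every tile not contained in a kept box. These tiles have total volume at most $|C|-|\Gamma|+(2dk/m)\sum|R_i|$. For large $m$ the expected length of this prefix code is therefore at most
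$$
h|C|-\kappa\,\E|\Gamma|+3\eta|C| .
$$
For small $\eta$ this contradicts $H(Y_C)\ge h|C|$.
\end{proof}

Put $h=h(X|Z)$ and fix $\epsilon>0$. Let $B_n$ be the event that $-|R|^{-1}\log P(X_R|Z_R)$ differs from $h$ by more than $\epsilon$ for some $R\in\B_n$. Lemma~\ref{l:smb}, applied to $(X,Z)$ and to $Z$, gives $P(B_n)\to0$. If $s(R)\ge n$, $P(B_n|Z_R)\le\eta$ and $\eta<\gamma<1-\eta$, then
$$
(\gamma-\eta)2^{(h-\epsilon)|R|}\le\sigma_\gamma(P(\cdot|Z_R))\le2^{(h+\epsilon)|R|}.
$$
By Markov's inequality, $P(B_n|Z_R)>\eta$ has probability at most $P(B_n)/\eta$ for each $R$. By Doob's inequality, the same bound holds for the event that this happens anywhere on a given chain. Let $n\to\infty$, and then let $\epsilon,\eta\to0$ through rational values.
\end{proof}

Suppose now that $Z$ is the output of a memoryless channel $W(z|x)$. Define
$$
\bar h(X)=\max\{h(X'|Z'):\ X'\text{ is stationary and its output $Z'$ has the law of }Z\}.
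$$
By compactness and semicontinuity the maximum is attained, and $\bar h$ is upper semicontinuous in the law of $X$. If $X$ is ergodic, so is $Z$. The maximizers then form a closed face of the set of stationary laws, so one of them is ergodic.

If the rows of $W$ are linearly independent, the law of $Z$ determines that of $X$, and $\bar h(X)=h(X|Z)$. This covers the erasure channel and the binary symmetric channel, whenever their capacity is positive.

\begin{theorem}\label{th:up}
Let a stationary ergodic signal $X$ pass through a memoryless channel. Almost surely, $\Lambda_\gamma(\B)\subset[0,\bar h(X)]$ for all $\gamma\in(0,1)$.
\end{theorem}

\begin{proof}
For a cube $Q$ of side $k$, let $H_k$ be the largest conditional entropy of an input on $Q$ whose output law is $\Law(Z_Q)$. Tile $\mathbb Z^d$ with independent copies of a maximizer, using a uniformly random offset. The resulting signal has conditional entropy rate $H_k/k^d$, and its output converges in law to $Z$ as $k\to\infty$. Upper semicontinuity gives $\limsup H_k/k^d\le\bar h(X)$.

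Fix $\epsilon>0$, and $k$ with $H_k<(\bar h(X)+\epsilon)k^d$. Call a law on $(\X\times\Z)^Q$ \emph{regular} if it is within $\eta$ of its own first marginal followed by the channel. By compactness we can choose $\eta>0$ so that every regular law whose second marginal is within $\eta$ of $\Law(Z_Q)$ has conditional entropy below $(\bar h(X)+\epsilon)k^d$.

Let $L_R(z)$ be the set of $x\in\X^R$ for which the empirical law of $(x,z)$, over all translates of $Q$ inside $R$, is regular. Given $X$, the letters of $Z$ are independent. The bounded differences inequality therefore gives $P(X_R\notin L_R(Z_R))\le C2^{-c|R|}$ for $s(R)\ge2k$, with constants $C,c>0$. This is summable over $\B$, so almost surely
$$
P(X_R\notin L_R(Z_R)\mid Z_R)\to0 .
$$

By (F2), the empirical law of $Z_R$ is eventually within $\eta$ of $\Law(Z_Q)$. Then, for each $x\in L_R(Z_R)$, the empirical law of $(x,Z_R)$ has conditional entropy below $(\bar h(X)+\epsilon)k^d$. By concavity, so does its empirical law over the tiles of one of the $k^d$ grids. Counting by types gives $|L_R(Z_R)|\le2^{(\bar h(X)+\epsilon+o(1))|R|}$. It remains to apply \eqref{eq:size} and let $\epsilon\to0$.
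\end{proof}

\section{Loss of optimality}

We now show that nothing more than Theorem~\ref{th:up} can be asserted in general. A \emph{factor} of a field is its image under a measurable map that commutes with translations.

\begin{theorem}\label{th:main}
Fix a memoryless channel whose rows are not all equal. Let either $d\ge2$ and $\W=\A$, or $d=1$ and $\W=\B$. For every stationary ergodic signal $X^0$, with output $Z^0$, and every $\epsilon>0$, there is a stationary ergodic signal $X$ such that:
\begin{itemize}
\item[(a)] $X$ is a factor of $X^0$ and an independent i.i.d.\ field;
\item[(b)] $P(X_0\ne X^0_0)<\epsilon$ and $|h(X|Z)-h(X^0|Z^0)|<\epsilon$;
\item[(c)] almost surely, $\Lambda_\gamma(\W)=[0,\bar h(X)]$ for all $\gamma\in(0,1)$.
\end{itemize}
\end{theorem}

In particular, the lower limit of the rate is $0$, whereas the optimality theorem of \cite{RR} would require at least $h(X|Z)$. If $X^0$ is i.i.d., then $X$ is a factor of an i.i.d.\ field, and so is mixing.

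The proof has four steps. We construct the rare regime of the example in the Introduction, then the flags, then we combine the two, and finally we pass to a single ergodic signal.

\subsection*{The rare regime}

A \emph{list} on $R$ is a map $L$ from $\Z^R$ to subsets of $\X^R$. Its \emph{size} is $\max_z|L(z)|$. Its \emph{coverage} for a signal $X'$ with output $Z'$ is $P(X'_R\in L(Z'_R))$. A stationary signal $X'$ is an \emph{$(a,\delta)$-substitute} for $X$ on $R$ if:
\begin{itemize}
\item[(S1)] $\|\Law(Z'_R)-\Law(Z_R)\|\le\delta$;
\item[(S2)] some list of size at most $2^{(a+\delta)|R|}$ has coverage at least $1-\delta$ for $X'$;
\item[(S3)] every list of size at most $2^{(a-\delta)|R|}$ has coverage at most $\delta$ for $X'$.
\end{itemize}
The idea that a thinned input can imitate the output law comes from channel resolvability \cite{HV} and random binning \cite{YAG}.

\begin{lemma}\label{l:sub}
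Let $X$ be ergodic, $0<a<\bar h(X)$, $\delta>0$ and $N\ge1$. For all large $t$, any $N$ boxes with all sides in $[t,2t]$ have a common $(a,\delta)$-substitute for $X$.
\end{lemma}

\begin{proof}
Put $g=\bar h(X)$. Take an ergodic signal $Y$ whose output $V$ has the law of $Z$ and satisfies $h(Y|V)=g$. Fix an integer $J$ with $3d(1+\log|\X|)/J\le\delta/2$. Let $k=\lfloor t/J\rfloor$, and split a cube $C$ of side $J^2k$ into $m=J^{2d}$ tiles $Q_i$ of side $k$. Below $t\to\infty$ with $J$ fixed, and random error terms are understood in probability.

By (F1), $-\log P(Y_Q|V_Q)=g|Q|+o(k^d)$ when $Q$ is a tile or $Q=C$. We claim that, for every union $I$ of tiles,
\begin{equation}\label{eq:ent}
-\log P(Y_I\mid V_C,Y_{C\setminus I})\ge g|I|-o(k^d).
\end{equation}
Indeed, the product of $P(y_{Q_i}|V_{Q_i})$ over the tiles outside $I$ is a probability distribution on $\X^{C\setminus I}$. At $Y_{C\setminus I}$ it exceeds $kP(Y_{C\setminus I}|V_C)$ with probability at most $1/k$. Hence $-\log P(Y_{C\setminus I}|V_C)\le g|C\setminus I|+o(k^d)$. Subtracting this from $-\log P(Y_C|V_C)$ gives \eqref{eq:ent}.

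Let $M=\lceil2^{(g-a)k^d}\rceil$. Take uniformly random functions $F_i:\X^{Q_i}\to\{1,\dots,M\}$, independent of each other and of $(Y,V)$. Put
$$
K=\big(F_i,\,F_i(Y_{Q_i})\big)_{i\le m}.
$$
For a value $\kappa$ of $K$, define a stationary signal $X^\kappa$ as follows. Tile $\mathbb Z^d$ by translates of $C$ with a uniform offset, and fill them independently with the law $\Law(Y_C|K=\kappa)$. Since $K$ and $V_C$ are independent given $Y_C$, the output on each translate has the law $\Law(V_C|K=\kappa)$.

Let $R$ have all sides in $[t,2t]$. Except with probability $3d/J\le\delta/2$, it lies in a single translate of $C$. In that case the tiles inside $R$ cover all but a fraction $2d/J$ of it. We show that $X^\kappa$ is a substitute on $R$ outside a set of values $\kappa$ whose probability tends to $0$ uniformly in $R$. A union bound over the $N$ boxes then proves the lemma.

\emph{Property (S1).} If $p$ is a distribution and $F$ is a uniformly random function with $M$ values, then for every $\tau>0$
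$$
\E\,\|p\circ F^{-1}-\text{uniform}\|\le p\{y:p(y)>\tau\}+\tfrac12\sqrt{M\tau}.
$$
This is the leftover hash bound \cite{ILL}; it follows by discarding the atoms above $\tau$ and computing a variance. Apply it with $\tau=2^{-(g-a/2)k^d}$, and use \eqref{eq:ent} with $I=Q_i$. We find that $F_i(Y_{Q_i})$ can be replaced by an independent uniform variable at a cost $o(1)$ in total variation, jointly with all the functions, $V_C$ and $Y_{C\setminus Q_i}$. Replacing the $m$ values one at a time shows that $\Law(K,V_C)$ is within $o(1)$ of a product law. Thus $\E\|\Law(V_C|K)-\Law(V_C)\|\to0$, which gives (S1) for most $\kappa$.

\emph{Property (S2).} Let $L_i$ consist of the patterns $y$ with $P(y|V_{Q_i})\ge2^{-(g+\delta/4)k^d}$ and $F_i(y)=F_i(Y_{Q_i})$. It is determined by $K$ and $V_{Q_i}$. Its expected size is at most $1+2^{(a+\delta/4)k^d}$. Replace it by the empty set if its size exceeds $2^{(a+\delta/2)k^d}$. It still contains $Y_{Q_i}$ with probability tending to $1$. Take the product of these lists over the tiles inside $R$, leave the other letters free, and take the union over the offsets. For large $t$ the size is at most
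$$
|C|\,2^{(a+\delta/2)|R|}\,|\X|^{2d|R|/J}\le2^{(a+\delta)|R|},
$$
and the coverage is at least $1-\delta$ for most $\kappa$.

\emph{Property (S3).} For each $\kappa$, let $L_\kappa$ be a list with the greatest coverage for $X^\kappa$ among those of size at most $2^{(a-\delta)|R|}$. Fix an offset for which $R$ lies in one translate, and regard $R$ as a subset of $C$. Let $I$ be the union of the tiles inside $R$. Take the union of the sets $L_K(V_R)$ over all possible values of those $F_i(Y_{Q_i})$ with $Q_i\subset I$, and project it to $I$. This set is determined by the functions $F_i$, by $V_C$ and by $Y_{C\setminus I}$. Its size is at most
$$
2^{(a-\delta)|R|+(g-a)|I|+m}\le2^{g|I|-\delta|R|/2+m}.
$$
By \eqref{eq:ent} it contains $Y_I$ with probability $o(1)$, uniformly over the at most $2^m$ choices of $I$. So $P(Y_R\in L_K(V_R))\to0$. Averaging over the offsets and applying Markov's inequality gives (S3) for most $\kappa$.
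\end{proof}

\subsection*{The flags}

A \emph{marking} is a stationary field $S$ with values in $\X\cup\{\square\}$. A site $u$ is \emph{marked} if $S_u\ne\square$. For a signal $X$ independent of $S$, let $X[S]$ be $X$ with its letters at the marked sites replaced by those of $S$.

Given $N$ and $T$, call boxes $R_1,\dots,R_N$ \emph{admissible} in either of two cases:
\begin{itemize}
\item $d\ge2$, and they form an antichain in $\A$;
\item $d=1$, and $R_j=[(n_j-1)T,\,(n_j+\ell)T)$, where $\ell>2N$ and $n_j=j+1-\lfloor\ell/2\rfloor$.
\end{itemize}
The intervals in the second case contain the origin.

\begin{lemma}\label{l:flag}
Let $0<\delta<1/4$ and $N=\lceil\delta^{-2}\rceil$. There are $T$ and $s_0$ with the following property. For any admissible boxes with $s(R_j)\ge s_0$ and any stationary signal $X$, there are markings $S$ and $S'$, a uniform index $\iota\in\{1,\dots,N\}$ defined jointly with $S$, and sets $D_j\subset\Z^{R_j}$ such that, for every $j$:
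\begin{itemize}
\item[(M1)] each marking marks a given site with probability at most $\delta$, and its set of marked sites is one of $T$ fixed sets, each with at most $\delta|R_j|$ sites in $R_j$;
\item[(M2)] $\|\Law(S_{R_j}|\iota=j)-\Law(S'_{R_j})\|\le\delta$;
\item[(M3)] the output of $X[S]$ on $R_j$ lies in $D_j$ with probability at most $2\delta^2$, and that of $X[S']$ with probability at least $1-\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose two input letters with different rows, and identify them with $+1$ and $-1$. There is a function $\varphi$ on $\Z$ whose mean is $+1$ under the first row and $-1$ under the second. Put $c_0=\max\varphi^2$. The \emph{reading} of a set of sites is the sign of the sum of $\varphi$ over their outputs, with ties read as $+1$. If $n$ sites carry the same letter $\pm1$, the reading is wrong with probability at most $c_0/n$, by Chebyshev's inequality.

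Take $q$ so large that, with $T=\lceil4q/\delta\rceil$,
$$
q\ge dN,\qquad 2c_0/q\le\delta^2/2,\qquad 2NT2^{-q}\le\delta^2/4 .
$$
Let the \emph{phase} $\Phi$ be uniform on $\{0,\dots,T-1\}$, independent of all other choices. Give the site $u$ the \emph{colour} $u_1+\dots+u_d+\Phi \bmod T$. Both markings mark exactly the colours $0,\dots,2q-1$, so (M1) holds when $s_0\ge T$. Each colour $c<q$ carries the letter $\omega_c$ of a fixed word $\omega\in\{\pm1\}^q$, to be chosen below. The colours $q,\dots,2q-1$ are the \emph{data colours}.

\emph{The data colours for $d\ge2$.} Let $t_{j1},\dots,t_{jd}$ be the sides of $R_j$. Given $y\in\{\pm1\}^N$, choose signs $e_{ji}$ uniformly subject to $\prod_ie_{ji}=y_j$ for each $j$. This is additive secret sharing. Given these signs, take independent stationary sequences $U^{ji}$ in which any $t_{ji}-1$ consecutive terms are independent fair signs, and
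$$
U^{ji}_{n+t_{ji}-1}=e_{ji}\,U^{ji}_n\qquad(n\in\mathbb Z).
$$
Assign a separate data colour to each pair $(j,i)$. A site $u$ of that colour carries $U^{ji}_{u_i}$. Unassigned data colours carry $+1$. For $S$, let $y_\iota=-1$ and all other $y_j=+1$. For $S'$, let all $y_j=-1$. Both fields are stationary.

If $l\ne j$, then $R_l\not\subset R_j$, so $t_{li}>t_{ji}$ for some $i$. The box $R_j$ involves at most $t_{li}-1$ consecutive terms of $U^{li}$, and these are independent of $e_{li}$. The other $d-1$ signs with first index $l$ are uniform, whatever $y_l$ is. Hence the law of the marking on $R_j$ depends only on $y_j$, and (M2) holds with distance $0$.

If the phase is known, $y_j$ can be decoded from the output on $R_j$. Indeed, $e_{ji}$ is the product of the letters of colour $(j,i)$ on the two faces of $R_j$ orthogonal to the $i$th axis. Since $d\ge2$, each face has at least $\lfloor s_0/T\rfloor$ sites of that colour. For large $s_0$, all $2d$ readings are correct except with probability $\delta^2/2$.

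\emph{The data colours for $d=1$.} Say that $u$ lies in the \emph{cell} $\lfloor(u+\Phi)/T\rfloor$. All data colours in cell $n$ carry a sign $U_n$. Here $U_{n+\ell}=y_nU_n$, and given $(y_n)$, any $\ell$ consecutive terms of $U$ are independent fair signs. For $S$, let $y_n=-1$ exactly when $n\equiv n_\iota\pmod N$. For $S'$, let all $y_n=-1$. Again both fields are stationary.

With probability at least $1-\delta/2$ we have $\Phi\ge2q$. The marked sites of $R_j$ are then exactly those of the cells $n_j,\dots,n_j+\ell$, and the law of their letters depends only on $y_{n_j}$. This gives (M2). If the phase is known and $\Phi\ge2q$, reading the data colours in the first and last of these cells recovers $y_{n_j}$, except with probability $2c_0/q\le\delta^2/2$.

\emph{Finding the phase.} Accept a candidate phase if, under it, the colour classes $0,\dots,q-1$ in $R_j$ read as $\omega$. For the moment let $\omega$ be uniformly random. Let $\alpha_c$ be the reading of the true colour class $c$. The readings $\alpha_c$ with $c\ge q$ are independent of $\omega$. With probability tending to $1$ as $s_0\to\infty$, we have $\alpha_c=\omega_c$ for all $c<q$.

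On that event the true phase is accepted. A false phase is accepted only if, for the corresponding shift $e\not\equiv0\pmod T$, we have $\omega_c=\alpha_{c+e}$ for all $c<q$. Every orbit $c,c+e,c+2e,\dots$ leaves $\{0,\dots,q-1\}$, because $T\ge4q$. So these equations force $\omega$ to equal one word determined by $e$ and $(\alpha_c)_{c\ge q}$. This has probability $2^{-q}$.

Now sum over the false phases, the $N$ boxes and the two markings. For large $s_0$, the probabilities that the true phase is not the unique accepted one add up to at most $\delta^2/2$, on average over $\omega$. Fix a word $\omega$ for which this bound holds.

Let $D_j$ consist of the outputs for which exactly one phase is accepted and the sign decoded with this phase is $-1$. For $d=1$, require also that this phase be at least $2q$. For $X[S]$ the probability of $D_j$ is at most $1/N+\delta^2\le2\delta^2$. For $X[S']$ it is at least $1-\delta/2-\delta^2\ge1-\delta$.
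\end{proof}

\subsection*{A small perturbation}

The rest of the argument uses only the following property of the channel and the family $\W$.
\begin{itemize}
\item[(P)] For every ergodic signal $X$, all $0<a<\bar h(X)$, $\delta>0$, and all $N,T$, the family $\W$ contains admissible boxes $R_1,\dots,R_N$, with $\min_js(R_j)$ as large as desired, that have a common $(a,\delta)$-substitute for $X$.
\end{itemize}
Under the assumptions of Theorem~\ref{th:main}, (P) follows from Lemma~\ref{l:sub}. For $d\ge2$, give $R_j$ the sides $t+j,\ t+N-j,\ t,\dots,t$. For $d=1$, take $t=(\ell+1)T$.

For $n\ge2$, let $E_{a,n}$ be the event that some $R\in\W_n$ satisfies
\begin{equation}\label{eq:event}
a-1/n<r_{1/n}(R)\le r_{1-1/n}(R)<a+1/n .
\end{equation}
The rates here are computed from the law of the signal under consideration, which need not be ergodic.

\begin{lemma}\label{l:pert}
Assume (P). Let $X$ be ergodic, $0<a<\bar h(X)$, $n\ge2$ and $\epsilon>0$. There is a marking $\tilde S$ with $P(\tilde S_0\ne\square)<\epsilon$ such that $P(E_{a,n})>1-1/n$ for the signal $X[\tilde S]$.
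\end{lemma}

\begin{proof}
Put $c_1=2+\log(|\X||\Z|)$. Take $\delta<1/4$ so small that
$$
2\delta<\epsilon,\qquad c_1\delta<\min\{a,1/(2n)\},\qquad(1-\delta)(1-2\delta-10n\delta)>1-1/n .
$$
Take $N,T,s_0$ from Lemma~\ref{l:flag}. By (P), choose admissible boxes in $\W$ and a common substitute $X'$, with $s(R_j)>\max\{s_0,2n\}$ and $2^{\delta|R_j|}\ge T$. Take $S,S',\iota,D_j$ from Lemma~\ref{l:flag}, applied to $X$.

Let $A$ be an event of probability $\delta$. We take $A$, $X$, $X'$, $(S,\iota)$ and $S'$ to be independent. On $A$, let $\tilde S=X'[S']$, so that every site is marked. Off $A$, let $\tilde S=S$. Then $P(\tilde S_0\ne\square)\le2\delta$. Write $\tilde X=X[\tilde S]$, and let $\tilde Z$ be its output. Let $P_1$ and $P_0$ denote probability given $A$ and given its complement $A^c$. Fix $j$ and put $R=R_j$.

The output of a marked signal is obtained from that of the unmarked one by redrawing the outputs at the marked sites. So (S1), (M2) and (M3) give
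\begin{gather}
\|\Law(\tilde Z_R\mid A^c,\iota=j)-\Law(\tilde Z_R\mid A)\|\le2\delta,\label{eq:same}\\
P_1(\tilde Z_R\in D_j)\ge1-2\delta,\qquad P_0(\tilde Z_R\in D_j)\le2\delta^2 .\notag
\end{gather}
Let $\beta(z)=P(A^c|\tilde Z_R=z)$. By Bayes' formula, $\beta(z)\le P_0(z)/(\delta P_1(z))$. Using this on $D_j$, and $\beta\le1$ elsewhere, we get
\begin{equation}\label{eq:beta}
\sum_zP_1(z)\beta(z)\le2\delta^2/\delta+2\delta=4\delta .
\end{equation}

Next we transfer (S2) and (S3) to $P_1$. Given $z$, try all $T$ possible marked sets and all outputs on the marked sites, apply the list of (S2), and leave the marked letters free. By (M1), this gives a list $L^+$ of size at most $2^{(a+c_1\delta)|R|}$ with $P_1$-coverage at least $1-\delta$.

Let $L^-(z)$ consist of the $\lfloor2^{(a-c_1\delta)|R|}\rfloor$ most probable patterns under $P(\cdot|\tilde Z_R=z)$. Starting from the output of $X'$, we can draw $S'$, redraw the marked outputs, apply $L^-$, and leave the marked letters free. This is a randomized list for $X'$ of size at most $2^{(a-\delta)|R|}$, and its randomization is independent of $(X',Z')$. By (S3), the $P_1$-coverage of $L^-$ is at most $\delta$.

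For $P_1(z)>0$, define
$$
\psi(z)=P(\tilde X_R\notin L^+(z)\mid\tilde Z_R=z)+P(\tilde X_R\in L^-(z)\mid\tilde Z_R=z).
$$
Replacing $P$ by $P_1$ changes each term by at most $\beta(z)$. So \eqref{eq:beta} gives $\sum_zP_1(z)\psi(z)\le10\delta$. The set $G_j=\{z:P_1(z)>0,\ \psi(z)<1/n\}$ therefore has $P_1$-probability at least $1-10n\delta$. If $\tilde Z_R\in G_j$, then \eqref{eq:size} implies \eqref{eq:event}. Finally, by \eqref{eq:same},
$$
P(E_{a,n})\ge\sum_{j=1}^NP\big(A^c,\ \iota=j,\ \tilde Z_{R_j}\in G_j\big)\ge(1-\delta)(1-2\delta-10n\delta).\qedhere
$$
\end{proof}

\subsection*{Passing to an ergodic signal}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\xi^1,\xi^2,\dots$ be i.i.d.\ fields of uniform variables, independent of each other and of $X^0$. Let $\mathcal F$ be the space of measurable $\X$-valued functions of $(X^0,\xi^1,\xi^2,\dots)$, modulo null sets. It is complete in the metric $P(f\ne f')$.

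Evaluating $f\in\mathcal F$ along translates defines a signal $X^f$. It is ergodic, being a factor of the product of an ergodic field and an i.i.d.\ field. Its law depends continuously on $f$. So does $h(X^f|Z^f)$: couple the outputs to agree wherever the inputs agree, and apply Fano's inequality to $h(X,Z)$ and $h(Z)$.

For rational $a>0$ and $n\ge2$, put
$$
O_{a,n}=\{f:\ \bar h(X^f)<a+1/n\}\ \cup\ \{f:\ P(E_{a,n})>1-1/n\text{ for }X^f\}.
$$

This set is open. The first part is open because $\bar h$ is upper semicontinuous. For the second part, the inequality $P(E_{a,n})>1-1/n$ is already witnessed by finitely many boxes and finitely many output patterns of positive probability. Their probabilities and posteriors are continuous in the law of the signal, and $\sigma_\gamma$ is continuous. So the inequality holds on an open set of stationary laws.

The set is also dense. Functions of $X^0$ and finitely many fields $\xi^1,\dots,\xi^m$ are dense in $\mathcal F$. Let $f$ be such a function outside $O_{a,n}$, so that $\bar h(X^f)>a$, and let $\epsilon'>0$. Take $\tilde S$ from Lemma~\ref{l:pert} for $X^f$ and $\epsilon'$. Use $\xi^{m+1}$ to attach to each site $v$ a uniform label and an independent copy $\tilde S^v$ of $\tilde S$. Let $v(u)$ be the site with the largest label in $u+[-k,k]^d$, and put
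$$
S^{(k)}_u=\tilde S^{v(u)}_{u-v(u)} .
$$
This marking is a factor of $\xi^{m+1}$, and has the same one-site law as $\tilde S$. It converges in law to $\tilde S$ as $k\to\infty$, because all sites of a fixed finite set choose the same $v$ with probability tending to $1$. Thus $X^f[S^{(k)}]=X^{f_k}$ for some $f_k$ within $\epsilon'$ of $f$, and these signals converge in law to $X^f[\tilde S]$. By the preceding paragraph, $f_k\in O_{a,n}$ for large $k$.

By Baire's theorem, the intersection of all the sets $O_{a,n}$ is dense. Choose $f$ in it so close to the function $X^0_0$ that (b) holds, and put $X=X^f$. For every rational $a\in(0,\bar h(X))$ we have $P(E_{a,n})>1-1/n$ for all large $n$. These events decrease in $n$, so almost surely they all occur. Since $r_\gamma$ increases with $\gamma$, it follows that $a\in\Lambda_\gamma(\W)$ for every $\gamma\in(0,1)$. The set $\Lambda_\gamma(\W)$ is nonempty and closed, so Theorem~\ref{th:up} gives (c).
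\end{proof}

\section{Arbitrary families of windows}

One might hope to save the theorem by restricting the shapes of the windows, for example to boxes that are nearly square. We show that, for boxes with a corner at the origin, the condition of Theorem~\ref{th:chain} cannot be weakened. The channel used is the simplest one with dependent rows: the signal has two bits $X_u=(Z_u,Y_u)$ at each site, and the second bit is lost.

\begin{theorem}\label{th:fam}
Let $d\ge2$ and let $\W\subset\A$ be a family of windows. Exactly one of the following holds.
\begin{itemize}
\item[(i)] Some $\W_n$ is a finite union of chains. Then, for every ergodic pair, almost surely $r_\gamma(R)\to h(X|Z)$ along $\W$ for all $\gamma\in(0,1)$.
\item[(ii)] For every $b\in[0,1]$ and $\epsilon>0$ there is a two-bit signal, a factor of an i.i.d.\ field, such that $|h(X|Z)-b|<\epsilon$ and almost surely $\Lambda_\gamma(\W)=[0,1]$ for all $\gamma\in(0,1)$.
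\end{itemize}
\end{theorem}

\begin{proof}
If some $\W_n$ is a finite union of chains, Theorem~\ref{th:chain} gives (i) and excludes (ii). Suppose that no $\W_n$ is. By Dilworth's theorem \cite{Dil}, a partially ordered set with no antichain of size $N$ is a union of $N-1$ chains. So every $\W_n$ contains antichains of every finite size.

For this channel $\bar h(X)=1$ for every signal. Given $0<a<1$, let $X'=(Z,Y')$, where $Y'$ is an i.i.d.\ binary field of entropy $a$, independent of $Z$. Its output has exactly the law of $Z$. By the law of large numbers for $-\log P(Y'_R)$, it is an $(a,\delta)$-substitute on every box of sufficiently large volume. Thus (P) holds.

The proof of Theorem~\ref{th:main} used no other property of $\W$. Apply it to an i.i.d.\ signal $X^0$ whose two bits are independent, the second having entropy $b$.
\end{proof}

In case (ii) both results of \cite{RR} fail at once, for example when $b=1/2$. On some windows the confidence set has subexponential size. On others, every set with conditional coverage $\gamma$ has the same exponent as the set of all $2^{|R|}$ signals consistent with the data.

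As an illustration, let $g\ge0$ be nondecreasing and consider the rectangles $t\times(t+j)$ with $0\le j\le g(t)$. If $g$ is bounded, each value of $j$ gives a chain, and (i) holds. Otherwise, for large $t$, the family contains the antichain $(t+i)\times(t+2N-i)$, $1\le i\le N$. So the theorem already fails for rectangles whose sides differ by at most $\log\log t$.

\section{Discussion}

In \cite{RR} the almost sure growth rate is deduced from the Shannon--McMillan--Breiman theorem. By Lemma~\ref{l:smb}, that theorem holds along all boxes containing the origin. What breaks is the passage from a statement about the true signal to a statement about its posterior. The proof of Theorem~\ref{th:chain} works whenever the probabilities $P(B|Z_R)$ converge almost surely for every event $B$. Hence our examples with $\bar h>0$ also give divergent martingales of the kind studied in \cite{dlR}.

The results concern almost sure convergence and conditional coverage. The exceptional windows depend on the data, and a large window chosen in advance is unlikely to be one of them. If conditional coverage is given up, the upper bound can be restored. By Lemma~\ref{l:smb}, the set $\{x:P(x|Z_R)\ge2^{-(h(X|Z)+\epsilon)|R|}\}$ almost surely contains the signal on all large boxes of $\B$, and it has at most $2^{(h(X|Z)+\epsilon)|R|}$ elements.

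Several questions remain. First, our signals come from a category argument, and we do not know whether a Markov random field can behave in the same way. Second, Theorem~\ref{th:fam} concerns all ergodic pairs; for one fixed channel with linearly independent rows, more families of windows might be safe. Finally, we have not characterized families without a common corner. A natural first case is a filter that keeps only the observations in $[t/2,t]$.

\end{document}
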